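# Nearly Unbiased Consistent Weighted Sampling for Hidden Markov Models and Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent weighted sampling (CWS) hashes nonnegative vectors so that two of them collide with probability equal to their Jaccard similarity $J$. It reads every nonzero entry. We study vectors that are indexed by all strings of length $n$ over $q$ symbols and are specified by an automaton with $r$ states. Examples are the output distribution of a hidden Markov model and the set of strings accepted by a nondeterministic automaton. Hashing such a vector one symbol at a time can give collision probability $o(1)$ when $J=1-o(1)$.

We propose **Soft-CWS**, whose collision probability lies between $J-\epsilon(1-J)\log\frac{e}{1-J}-\eta$ and $J+\eta$. The states of the two automata need not be related in any way. Assuming fully random hash functions and real arithmetic, and for fixed $\epsilon$, the expected time is polynomial in $n$, $q$ and $1/\eta$ whenever $r\le\exp((\log n)^{1-c})$ for a constant $c>0$. For arbitrary $r$ it is $q^{O(1)}(nr/\eta)^{O(\log\log(nr/\eta))}$, and it is polynomial if the automata are deterministic.

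## 1 Introduction

The Jaccard similarity of two nonzero vectors $S,T\in\mathbb R_{\ge0}^D$ is

$$J=\frac{\sum_z\min(S(z),T(z))}{\sum_z\max(S(z),T(z))},\qquad \bar J=1-J .$$

Minwise hashing [3] and its weighted form, CWS [12, 17], turn $J$ into a collision probability. A CWS sample consists of a coordinate, drawn in proportion to its weight, and an auxiliary value. With shared randomness, the samples of $S$ and $T$ are equal with probability exactly $J$. The cost is linear in the number of nonzeros.

### 1.1 Vectors Given by Automata

Many weighted sets are too large to list. Let $\Sigma$ be an alphabet of size $q\ge2$ and index the coordinates by $\Sigma^n$, so that $D=q^n$. A *weighted automaton* with $r$ states defines

$$S(z)=\alpha^\top A_1(z_1)\cdots A_n(z_n)\,\omega,\tag{1}$$

where $\alpha,\omega\in\mathbb R^r_{\ge0}$ and $A_i(a)\in\mathbb R_{\ge0}^{r\times r}$. Hidden Markov models (HMMs) have this form. The automaton is *deterministic* if $\alpha$ and every matrix row have at most one nonzero entry, as for Markov chains and ordered decision diagrams. A *nondeterministic finite automaton* (NFA) defines the 0/1 indicator of the support of (1).

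We want to hash each automaton separately, in such a way that collisions reflect the vectors and not their descriptions.

### 1.2 Earlier Work

BagMinHash [10], bin-wise CWS [15] and DartMinHash [7] reduce the cost of drawing many samples, but they read all nonzeros. The red-green (R-G) algorithm [6, 14, 20] and the dense version of P-MinHash [18] use point queries instead. Without prior knowledge of the data, they need on the order of $q^n$ trials here. Gudmundsson and Pagh [11] treat implicitly given planar sets. Bun et al. [4] give cryptographic evidence that distributions specified by arbitrary sampling circuits cannot be handled efficiently.

The closest method is *double-CWS*, described by Li, Li and Zhang in the supplement to [15]. It first runs CWS on the totals of the bins and then samples inside the selected bin. They observe that this lowers the similarity estimates. Its $n$-stage analogue is token-by-token sampling with shared randomness, as used for language models [8]. Section 2 shows that $n$ stages can lose essentially all collisions.

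We know of no published method that achieves arbitrarily small constant bias in subexponential time for HMMs or NFAs.

### 1.3 Our Contribution

We use unit-cost real arithmetic and shared fully random hash functions, as is customary for CWS.

**Theorem 1.** *Let $\epsilon,\eta\in(0,1/10]$, and let $n\ge2$, $q$ and $r$ be public. There is a randomized hash $h$ with the following properties. For any nonzero $S,T$, each given by its own weighted automaton or NFA with at most $r$ states,*

$$J-\epsilon\,\bar J\log\frac e{\bar J}-\eta\ \le\ P\big(h(S)=h(T)\big)\ \le\ J+\eta .\tag{2}$$

*The hash $h(S)$ includes a string (or a failure symbol) whose law is within $\eta$ in total variation of $S/\sum_zS(z)$. Apart from a factor $q^{O(1)}\exp(O(\epsilon^{-2}\log^2(1/\epsilon)))$, the expected time is:*

*(a) $(n/\eta)^{O_c(1)}$ if $\log r\le(\log n)^{1-c}$ for a fixed $c\in(0,1]$;*

*(b) $(nr/\eta)^{O(\log\log(nr/\eta))}$ for every $r$;*

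*(c) $(nr/\eta)^{O(1)}$ if the inputs are restricted to deterministic automata.*

Since $\bar J\log(e/\bar J)\le1$, the bias is at most $\epsilon+\eta$, and it is much smaller for near-duplicates. Independent copies of $h$ therefore give similarity sketches and locality-sensitive hash tables for collections of models or languages. For probability vectors at total variation distance $\tau$ we have $\bar J=2\tau/(1+\tau)$. This is the best worst-case disagreement for correlated sampling of general distributions, even with unlimited computation [2].

Parts (a) and (b), where the states are hidden, are the main contribution. Part (c), which includes product vectors, is considerably easier.

Several ingredients have precedents. Merging weighted lists along a tree is divide-and-conquer sequential Monte Carlo [16]. Smooth bump functions and Hellinger distance were used to combine many small perturbations by Raz [19] and by Kindler et al. [13]. Adding noise to dyadic sums resembles the tree mechanism for private counting [9]. Lemma 3 adapts Burkholder's weak-type bound for the square function [5].

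## 2 Double-CWS: Why Stages Lose Collisions

Let $S$ be uniform on $\{0,1\}^n$, and let $T$ have independent bits of mean $\frac12+t$, where $t=n^{-3/4}$. Their relative entropy is $O(nt^2)$, so $J\to1$. Suppose that we select one bit per stage, using new shared randomness each time. Given agreement so far, the next bits agree with probability at most $1-t$. The collision probability is therefore at most $\exp(-n^{1/4})$.

The loss comes from making $n$ discrete choices. Soft-CWS postpones the choice. For each dyadic block of positions it keeps a list of substrings, whose weights vary smoothly with the data. Ordinary CWS is applied once, to the final list.

With hidden states, it is not clear how a substring should be weighted. Firstly, we could condition on the hidden state, but two automata for the same vector may have unrelated states. Secondly, we could use the marginal probability of the substring. This is unstable: for a mixture of $0^n$ and $1^n$, a small change in the mixing weight changes the marginal of every block. Lastly, we could condition on the entire preceding string. This is stable (Lemma 3), but the preceding string is unknown when the list of a block is built.

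We take the last option and separate the definition of the weights from the search for heavy substrings. The weights depend only on the vector. The search uses a small family of references derived from the automaton. We prove that nearly all of the final weight lies on items whose every block is heavy under some reference. The automaton thus affects the final weighted list only through an event of small total weight.

## 3 The Soft-CWS Algorithm

### 3.1 Notation

Logarithms are natural, and $|S|$ is the $\ell_1$ norm. By padding with a forced symbol, assume $n=2^d$. A *block* is a dyadic interval of positions, and its *height* is the binary logarithm of its length. There are $2n-1$ blocks. We write $z_v$ for the substring of $z$ on block $v$. For a prefix $y$, the *bin total* $S(y)$ is the sum of $S$ over all extensions of $y$.

A *profile* on $v$ is a vector $p\in(0,1]^v$. For a vector $g\ge0$ on $\Sigma^v$ and a string $z$ with $g(z)>0$, define the profile

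$$p^g_i(z)=g(z_{\le i})/g(z_{<i}),\qquad i\in v .$$

For two profiles $p,p'$ on $v$ and a block $u\subseteq v$, put

$$\delta_u=\sum_{i\in u}\log(p_i'/p_i).$$

We call $p$ and $p'$ *$B$-close* if, for each height $j$, the sum of $\delta_u^2$ over the blocks $u\subseteq v$ of height $j$ is at most $B^2$.

The algorithm has a public scale $\sigma\ge2\sqrt{d+1}$. Set

$$\beta=\frac\eta{48n},\qquad\Lambda=\log\frac1\beta,\qquad G=\sigma\log(2\sigma)+2\Lambda,\qquad N=\beta^{-6}(120\,\sigma\Lambda)^{\sigma}.$$

We use the probability density

$$\varphi(s)=\frac{e^{-\cosh(s/\sigma)}}{c_0\,\sigma},\qquad s\in\mathbb R .$$

In terms of modified Bessel functions, $c_0=2K_0(1)\approx0.84$, and for $s\sim\varphi$,

$$\mathbb E\cosh\frac s\sigma=\frac{K_1(1)}{K_0(1)}<1.5,\qquad\mathbb E\exp\Big(\frac12\cosh\frac s\sigma\Big)=\frac{K_0(1/2)}{K_0(1)}<3.\tag{3}$$

### 3.2 Items and Their Weights

The shared randomness defines a countable set of *items* at each block, independently of the data.

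- At a single position, each symbol $a$ has a unit-rate Poisson process on $(0,\infty)$. Each of its points $U$ gives an item $(a,U)$.
- At a longer block, each pair $I_1,I_2$ of items of the two halves has such a process. Each of its points gives an item $(I_1,I_2,U)$.

All these processes are independent. An item $I$ at $v$ carries a string $z(I)\in\Sigma^v$ and a vector of arrival times $\mathbf U(I)=(U_u)_{u\subseteq v}$. We name it by its string and the ranks of its arrivals in their processes. Each process can then be generated on demand by hashing names.

Given a profile $p$ on $v$ and a vector $\mathbf U$, define weights from the bottom up. Let $w_u^-=p_i$ if $u=\{i\}$, and $w_u^-=w_{u_1}w_{u_2}$ if $u$ has halves $u_1,u_2$. Then put

$$s_u=\log\frac{U_u}{w_u^-}-G,\qquad w_u=w_u^-\,\frac{\varphi(s_u)}{U_u}=e^{-G-s_u}\varphi(s_u).\tag{4}$$

Write $w_p(\mathbf U)=w_v$. For a vector $g$ on $\Sigma^v$, let $w_g(I)$ be this weight under the profile $p^g(z(I))$, and let it be zero if $g(z(I))=0$. The *lift* of $S$ is the random vector

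$$\mu^S(I)=|S|\,w_S(I),$$

indexed by the items of the root block $\{1,\dots,n\}$. It does not depend on how $S$ is represented.

### 3.3 Finding the Heavy Items

**Definition.** A *$B$-cover* of $S$ of size $R$ assigns to each block $v$ a family $\mathcal G_v$ of at most $R$ nonzero nonnegative vectors on $\Sigma^v$, called *references*, with the following property. For each $v$, with probability at least $1-3\beta$ over $z\sim S/|S|$, some $g\in\mathcal G_v$ has $g(z_v)>0$ and $p^g(z_v)$ is $B$-close to the restriction of $p^S(z)$ to $v$.

**Algorithm 1: Soft-CWS**

> **Input:** the bin totals of $S$ and of the references in a cover of $S$.
>
> 1. For each block $v$, in order of increasing height:
>    - Generate the items at $v$ with $U_v\le N$. If $v$ has two halves, use only pairs from their lists.
>    - Let the list $\mathcal L_v$ consist of the generated items with $\max_{g\in\mathcal G_v}w_g(I)\ge1/N$.
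> 2. Let $\nu^S$ be the restriction of $\mu^S$ to the root list.
>
> **Output:** a CWS sample $h(S)$ of $\nu^S$, drawn with independent shared randomness, or $\bot$ if $\nu^S=0$.

Every weight is recomputed from the leaves using (4). The references decide only which items are kept.

## 4 Theoretical Analysis

The first lemma says that the lift is unbiased and concentrated.

**Lemma 1.** *(i) For each profile $p$ on $v$, the function $\pi_p(\mathbf U)=\prod_{u\subseteq v}\varphi(s_u)/U_u$ is a probability density under which the $s_u$ are i.i.d. with density $\varphi$. Also $w_p=\pi_p\prod_{i\in v}p_i$. For each string $z$ and each measurable $F\ge0$,*

$$\mathbb E\sum_{I:\,z(I)=z}F(\mathbf U(I))=\int F(\mathbf U)\,d\mathbf U.\tag{5}$$

*In particular, $\mathbb E\sum_Iw_g(I)=1$ for every nonzero $g\ge0$.*

*(ii) For every $\chi:\Sigma^n\to[-1,1]$,*

$$\mathbb E\Big|\sum_I\chi(z(I))\,\mu^S(I)-\sum_z\chi(z)S(z)\Big|\le2n\beta|S|.$$

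The next two lemmas show that lifting nearly preserves $\ell_1$ distances.

**Lemma 2.** *For profiles $p,p'$ on the root block, $\displaystyle\int|\pi_p-\pi_{p'}|\le\frac4\sigma\Big(\sum_u\delta_u^2\Big)^{1/2}$.*

**Lemma 3.** *For $z$ in the common support of $S$ and $T$, let $Q(z)^2=\frac1{d+1}\sum_u\delta_u^2$, computed from $p^S(z)$ and $p^T(z)$. Then*

$$\sum_z\min(S(z),T(z))\,Q(z)\le16\,|S-T|\log\frac e{\bar J}.$$

The last two lemmas deal with hidden states. The search must succeed at all blocks simultaneously, so we need polynomially small failure probabilities. An error at one height also shifts the argument of $\varphi$ at the heights above it, and can be amplified. The choice of $\varphi$ keeps this amplification under control.

**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $p,p'$ be $B$-close profiles on a block, with $0<B\le\sigma$, and let $\mathbf U$ have density $\pi_p$. Then*

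$$P\Big(\Big|\log\frac{w_{p'}(\mathbf U)}{w_p(\mathbf U)}\Big|>\sigma\Big)\le6n^2\,(B/\sigma)^{\gamma\sigma}.$$

Say that $S$ has *block width* $r$ if, for every block $v$, there are vectors $g_1,\dots,g_r\ge0$ on $\Sigma^v$ with the following property. For each prefix $y$ ending just before $v$, there are $c_1,\dots,c_r\ge0$ with

$$\max_ic_ig_i(x)\le S(yx)\le r\max_ic_ig_i(x)\qquad\text{for all }x\in\Sigma^v.\tag{6}$$

**Lemma 5.** *Let $S$ have block width $r$, and let $k\ge1$ be an integer. Put $A=2\log r+\Lambda/k+\log(2k)$. Then $S$ has a $B$-cover of size $R$, consisting of explicit combinations of $k$ of the $g_i$, where*

$$\log R=O(k\log(r\Lambda)),\qquad B^2=(8+2A)\Big(\log\frac{R(d+1)}\beta+\frac A2\Big).$$

Lemmas 1–4 give a guarantee for any vectors with covers. Theorem 1 then follows from Lemma 5.

**Theorem 2.** *Let $S$ and $T$ be nonzero, each with its own $B$-cover of size $R$. Suppose that $B>0$ and*

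$$\sigma\ge2\sqrt{d+1},\qquad\gamma\sigma\log(\sigma/B)\ge3\Lambda.\tag{7}$$

*Then Algorithm 1 satisfies (2) with $\epsilon=64\sqrt{d+1}/\sigma$, and the law of its output string is within $\eta$ of $S/|S|$ in total variation. The expected number of operations and bin-total evaluations is polynomial in $n,q,R,N$.*

## 5 Conclusion

Consistent weighted sampling with small bias does not require listing the vector, or even agreeing on its representation. For HMMs and NFAs with polynomially many states, our bound at constant accuracy is $n^{O(\log\log n)}$, and we do not know whether it can be made polynomial. We have not optimized the exponents and make no claim of practical speed.

## 6 Proofs of Theorems

### 6.1 Proof of Lemma 1

**(i)** The formula for $w_p$ follows from (4) by induction. The map $\mathbf U\mapsto(s_u)$ is a triangular bijection with $\partial s_u/\partial U_u=1/U_u$. It therefore carries $\pi_p$ to $\prod_u\varphi(s_u)$.

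Equation (5) follows by induction from Campbell's formula, because the items of disjoint blocks are independent. Finally, $\prod_ip_i^g(z)=g(z)/|g|$, which sums to one.

**(ii)** Since $\cosh(s/\sigma)\ge e^{|s|/\sigma}/2$, we have $|s|-\cosh(s/\sigma)\le\sigma\log(2\sigma)$. Also $c_0\sigma\ge1$. Hence (4) gives

$$w_u\le\beta^2,\qquad w_u^-\le1.\tag{8}$$

For a nonzero $g$ on $\Sigma^v$, let $Z_g=\sum_Iw_g(I)$, and let $\kappa_v=\sup_g\mathbb EZ_g^2\ge1$. Condition on the items of the two halves $v_1,v_2$. Then $Z_g$ is a Poisson sum with mean

$$Z^-=\sum_{I_1}w_{g^{(1)}}(I_1)\,Z_{g(\cdot\,|\,z(I_1))},$$

where $g^{(1)}$ is the marginal of $g$ on $v_1$ and $g(\cdot\,|\,z)$ is its conditional law on $v_2$. By (8), the conditional variance is at most $\beta^2Z^-$.

Minkowski's inequality, applied conditionally on the items of $v_1$, gives $\mathbb E(Z^-)^2\le\kappa_{v_1}\kappa_{v_2}$. Thus $\kappa_v\le(1+\beta^2)\kappa_{v_1}\kappa_{v_2}$. At a single position, $Z^-=1$ and $\kappa_v\le1+\beta^2$. It follows that

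$$\operatorname{Var}Z_S\le(1+\beta^2)^{2n}-1\le4n\beta^2.$$

For $z$ in the support of $S$, let $m_v(z)$ be the total weight of the items at $v$ with string $z_v$, under the restriction of $p^S(z)$. Given the items of the halves, $m_v(z)$ and $m_v(z')$ are sums of nonnegative functions over one family of Poisson processes. Their conditional covariance is therefore nonnegative. Their conditional means are $m_{v_1}(z)m_{v_2}(z)$ and $m_{v_1}(z')m_{v_2}(z')$.

Induction and the independence of the halves now give $\mathbb E[m_v(z)m_v(z')]\ge\mathbb Em_v(z)\,\mathbb Em_v(z')$. At the root, this implies

$$\operatorname{Var}\sum_z\chi(z)m_v(z)\le\operatorname{Var}Z_S\le4n\beta^2.$$

The mean of this sum is $\sum_z\chi(z)S(z)/|S|$ by (i), and the claim follows. □

### 6.2 Proof of Lemma 2

Use primes for quantities computed from $p'$ with the same $\mathbf U$, and define

$$\Delta_u=\log\frac{w_u'^-}{w_u^-},\qquad\xi_u=\log\frac{\varphi(s_u-\Delta_u)}{\varphi(s_u)}.$$

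By (4),

$$s'_u=s_u-\Delta_u,\qquad\log\frac{w'_u}{w_u}=\Delta_u+\xi_u,\qquad\Delta_u=\delta_u+\sum_{u'\subsetneq u}\xi_{u'}.\tag{9}$$

Integration by parts gives $\mathbb E\sinh^2(s/\sigma)=\mathbb E\cosh(s/\sigma)$. By (3), for every $\Delta$,

$$\int\big(\sqrt{\varphi(s)}-\sqrt{\varphi(s-\Delta)}\big)^2ds\le\Delta^2\int\big((\sqrt\varphi)'\big)^2\le\frac{\Delta^2}{2\sigma^2}.\tag{10}$$

Let $H_u=\int(\sqrt\pi-\sqrt{\pi'})^2$, where $\pi,\pi'$ are the two densities of $(U_{u'})_{u'\subseteq u}$. Let $f,f'$ be the two densities of $(U_{u'})_{u'\subsetneq u}$, and define $H_u^-$ from them in the same way. The halves are independent, so $H_u^-\le H_{u_1}+H_{u_2}$. At a single position, $H_u^-=0$.

By (9), $\Delta_u=\delta_u+\log(f'/f)$. Integrate out $U_u$ using (10), and then use $\sqrt{ab}\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$. This gives

$$H_u\le H_u^-+\frac1{2\sigma^2}\int\sqrt{ff'}\,\Delta_u^2\le\Big(1+\frac4{\sigma^2}\Big)H_u^-+\frac{\delta_u^2}{\sigma^2}.$$

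Since $\sigma^2\ge4d$, we obtain $H_{\rm root}\le e\sum_u\delta_u^2/\sigma^2$. By Cauchy–Schwarz, $\int|\pi_p-\pi_{p'}|\le2\sqrt{H_{\rm root}}$, and $2\sqrt e<4$. □

### 6.3 Proof of Lemma 3

Let $L=|S-T|$, which we may assume is positive. Let $m(\lambda)$ be the mass of $\{Q>\lambda\}$ under the measure $\min(S,T)$.

**Large $\lambda$.** Fix a height. For a block $u$ of that height, let $P_u$ and $P'_u$ be the conditional probabilities of $z_u$ given the preceding symbols, under $S$ and $T$ respectively. Summing over the common support,

$$\sum_z\sqrt{\frac{S(z)T(z)}{|S||T|}}\ \prod_u\cosh\frac{\delta_u}2=\sum_z\prod_u\frac{P_u+P_u'}2\le1.$$

The inequality follows by summing out the blocks from right to left. Since $\prod_u\cosh(\delta_u/2)\ge1+\sum_u\delta_u^2/8$,

$$\sum_z\sqrt{S(z)T(z)}\sum_u\delta_u^2\le8\Big(\frac{|S|+|T|}2-\sum_z\min(S(z),T(z))\Big)=4L.$$

Averaging over heights gives $m(\lambda)\le4L/\lambda^2$.

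**Small $\lambda$.** Let $0<\lambda\le1/2$. Under the finite measure $S+T$, the process

$$X_t=\frac{T(z_{\le t})-S(z_{\le t})}{T(z_{\le t})+S(z_{\le t})},\qquad0\le t\le n,$$

is a martingale with $\int|X_n|=L$. Let $\mathcal E=\{\max_t|X_t|\le\lambda\}$. By Doob's inequality, its complement has mass at most $L/\lambda$. On $\mathcal E$, a block $u=(a,b]$ satisfies

$$|\delta_u|=2\,|\operatorname{artanh}X_b-\operatorname{artanh}X_a|\le\tfrac83|X_b-X_a|.$$

Let $\Psi(x)=x^2$ for $|x|\le\lambda$, and $\Psi(x)=2\lambda|x|-\lambda^2$ otherwise. By convexity,

$$\Psi(X_b)-\Psi(X_a)-\Psi'(X_a)(X_b-X_a)\ge0,$$

and on $\mathcal E$ the left side equals $(X_b-X_a)^2$. Integrate, and sum over the blocks of one height. The linear terms vanish, and the rest telescopes to at most $\int\Psi(X_n)\le2\lambda L$. Hence $\int_{\mathcal E}Q^2\le15\lambda L$, and $m(\lambda)\le16L/\lambda$.

**Combining the bounds.** We always have $m(\lambda)\le\sum_z\max(S(z),T(z))=L/\bar J$. Splitting the integral at $\bar J/2$ and $1/2$ gives

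$$\int_0^\infty m(\lambda)\,d\lambda\le\frac L2+16L\log\frac1{\bar J}+8L\le16L\log\frac e{\bar J}.\qquad\square$$

### 6.4 Proof of Lemma 4

We use the notation of (9). The $s_u$ are i.i.d., and $\Delta_u$ is determined by the lower heights. We have

$$\xi_u=\sinh\frac{\Delta_u}\sigma\sinh\frac{s_u}\sigma-\Big(\cosh\frac{\Delta_u}\sigma-1\Big)\cosh\frac{s_u}\sigma.$$

If $|\Delta_u|\le\sigma$, then (3) and the symmetry of $\varphi$ give

$$|\xi_u|\le\frac{2|\Delta_u|}\sigma\cosh\frac{s_u}\sigma,\qquad\big|\mathbb E[\xi_u\mid\text{lower heights}]\big|\le\frac{\Delta_u^2}{\sigma^2}.\tag{11}$$

**A stopped process.** Let $m$ be the height of the given block $v$. Write $\Delta^{(j)}$ and $\delta^{(j)}$ for the vectors indexed by its sub-blocks of height $j$, and $\|\cdot\|$ for the Euclidean norm. Call height $j$ *active* if $\|\Delta^{(i)}\|\le\sigma$ for all $i\le j$. This event is determined by the heights below $j$. Put $\tilde\xi_u=\xi_u$ at active heights and $\tilde\xi_u=0$ otherwise.

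For $0\le\ell\le m$ and $-1\le j\le\ell$, let $M_j^{(\ell)}$ be the vector indexed by the blocks $u$ of height $\ell$ whose entry at $u$ is the sum of $\tilde\xi_{u'}$ over all $u'\subseteq u$ of height at most $j$. Define

$$\rho_j^{(\ell)}=B+\|M_j^{(\ell)}\|,$$

so that $\rho_{-1}^{(\ell)}=B$. If all heights below $j$ are active, then (9) gives

$$\|\Delta^{(j)}\|=\|\delta^{(j)}+M_{j-1}^{(j)}\|\le\rho_{j-1}^{(j)}.\tag{12}$$

**One height.** Fix $0\le j\le\ell$ and condition on the heights below $j$. Let $\zeta=M_j^{(\ell)}-M_{j-1}^{(\ell)}$ and $b=\|\Delta^{(j)}\|$. If height $j$ is inactive or $b=0$, then $\zeta=0$. Otherwise $0<b\le\sigma$, and (11) gives $\|\mathbb E\zeta\|\le b^2/\sigma^2\le b/\sigma$.

Bernstein's inequality [21, Theorem 2.8.1] has the following consequence. A sum of independent centered variables with subexponential norms $b_i$ has $L^t$ norm $O\big(t(\sum_ib_i^2)^{1/2}\big)$ for all $t\ge2$. By (3) and (11), the $\xi_u$ of height $j$ are conditionally independent with subexponential norms $O(|\Delta_u|/\sigma)$.

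Apply this bound to each coordinate of $\zeta-\mathbb E\zeta$. Each $\xi_u$ occurs in exactly one coordinate, so Minkowski's inequality in $L^{t/2}$ yields

$$\big(\mathbb E\|\zeta\|^t\big)^{1/t}\le Ctb/\sigma\qquad(t\ge1)$$

for an absolute constant $C$. With $\gamma=1/(2eC)$, expanding the exponential gives $\mathbb E\exp(\gamma\sigma\|\zeta\|/b)\le2$.

Let $\rho=\max(\rho_{j-1}^{(j)},\rho_{j-1}^{(\ell)})$, which is at least $b$ by (12). Then

$$\big(\rho_j^{(\ell)}\big)^{\gamma\sigma}\le(\rho+\|\zeta\|)^{\gamma\sigma}\le\rho^{\gamma\sigma}\exp(\gamma\sigma\|\zeta\|/b).$$

Including the case $\zeta=0$ and removing the conditioning, we get

$$\mathbb E\big(\rho_j^{(\ell)}\big)^{\gamma\sigma}\le2\,\mathbb E\big(\rho_{j-1}^{(j)}\big)^{\gamma\sigma}+2\,\mathbb E\big(\rho_{j-1}^{(\ell)}\big)^{\gamma\sigma}.$$

**All heights.** By induction, $\mathbb E(\rho_j^{(\ell)})^{\gamma\sigma}\le4^{j+1}B^{\gamma\sigma}$. By Markov's inequality, the probability that any of $\rho_{-1}^{(0)},\rho_0^{(1)},\dots,\rho_{m-1}^{(m)},\rho_m^{(m)}$ exceeds $\sigma$ is at most

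$$\sum_{j=0}^{m+1}4^j(B/\sigma)^{\gamma\sigma}\le6n^2(B/\sigma)^{\gamma\sigma}.$$

If none of them exceeds $\sigma$, then (12) shows inductively that all heights are active. In that case (9) gives $|\log(w'_v/w_v)|=|\delta_v+M_m^{(m)}|\le\rho_m^{(m)}\le\sigma$. □

### 6.5 Proof of Lemma 5

Fix a block $v$ of length $m$. Discard any $g_i$ that are zero, and scale the others to have total mass one. Let

$$\theta=r^{-2}\beta^{1/k},\qquad e_{\max}=\Big\lceil\log_2\frac r{\beta\theta}\Big\rceil.$$

Let $\mathcal G_v$ consist of all vectors $\sum_{j=1}^k2^{-e_j}g_{i_j}$ with integers $0\le e_j\le e_{\max}$, where indices may repeat. Its size is at most $R=(r(e_{\max}+1))^k$, so $\log R=O(k\log(r\Lambda))$.

Condition on the prefix $y$ before $v$. The substring $x=z_v$ has law $P(x)=S(yx)/S(y)$. Rescale the $c_i$ so that (6) holds with $P(x)$ in place of $S(yx)$. Under $P$, the processes

$$X_t(i)=\frac{c_i\,g_i(x_{\le t})}{P(x_{\le t})},\qquad0\le t\le m,$$

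are martingales with values in $[0,1]$, and $X_0(i)=c_i$. By (6), $\max_iX_m(i)\ge1/r$. Summing (6) over extensions also gives $\max_iX_t(i)\ge1/r^2>\theta$ at every time $t$.

**Few indices suffice.** Divide time into phases, the first starting at time $0$. A phase that starts at time $\tau$ ends at the first time $t$ by which every index $i$ has had $X_{t'}(i)<\theta$ for some $t'\in[\tau,t]$. The next phase starts at that time $t$, which is larger than $\tau$.

Suppose that a phase ends. Then some index has fallen below $\theta$ during the phase and yet has value at least $1/r$ at time $m$. For each index, optional stopping bounds the probability of this by $r\theta$, conditionally on the history at $\tau$. So each phase ends with conditional probability at most $r^2\theta$. The probability that $k$ phases end is at most $(r^2\theta)^k=\beta$.

Otherwise, at most $k$ phases cover the times $0,\dots,m$. In each phase, some index stays at or above $\theta$ at all times before the next phase starts. Select one such index per phase, with repetitions to make $k$ in total.

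By Doob's inequality, the probability that any index with $c_i<\beta\theta/r$ ever reaches $\theta$ is at most $\beta$. Outside this event, round the coefficients of the selected indices down to powers of two. This gives $g\in\mathcal G_v$ with

$$\frac\theta2\le\frac{g(x_{\le t})}{P(x_{\le t})}\le k\qquad(0\le t\le m).$$

For the profiles $p^P(x)$ and $p^g(x)$, each $\delta_u$ is the difference of the logarithms of this ratio at the two ends of $u$. Therefore $|\delta_u|\le\log(2k/\theta)=A$ for every $u\subseteq v$. Note that $p^P(x)$ is the restriction of $p^S(z)$ to $v$.

**From a maximum to a sum of squares.** Fix any $g\in\mathcal G_v$ and any height, and consider

$$Y=\prod_u\frac{1+e^{\delta_u}}2,$$

where $u$ ranges over the sub-blocks of $v$ of that height. Here $e^{\delta_u}$ is the ratio of the conditional probabilities of $x_u$ under $g$ and $P$. We take it to be zero once $g$ gives the preceding symbols zero mass.

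Each factor has conditional mean at most one given the preceding symbols, so $\mathbb EY\le1$. Except with probability $\beta$, we have $Y\le R(d+1)/\beta$ for all $g$ and all heights simultaneously. For the reference selected above, this gives

$$\sum_u\log\cosh\frac{\delta_u}2=\log Y-\frac{\delta_v}2\le\log\frac{R(d+1)}\beta+\frac A2.$$

The elementary inequality $\log\cosh(\delta/2)\ge\delta^2/(8+2|\delta|)$ now gives $\sum_u\delta_u^2\le B^2$. The three exceptional events have total probability at most $3\beta$. □

### 6.6 Proof of Theorem 2

**Cost.** By Lemma 1(i), each reference assigns weight at least $1/N$ to at most $N$ items in expectation. Hence $\mathbb E|\mathcal L_v|\le RN$. The lists of two halves are independent, so a block generates at most $(q+R^2N^2)N$ candidates in expectation. Testing a candidate takes $O(nR)$ operations and bin totals. The final CWS step is linear in the length of the root list.

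**Weight lost by the search.** Whether a root item is kept depends only on its string and its arrival times. By Lemma 1(i), $\mathbb E|\mu^S-\nu^S|/|S|$ equals the probability that the pair $(z,\mathbf U)$ fails some test, where $z\sim S/|S|$ and $\mathbf U\sim\pi_{p^S(z)}$.

Fix a block $v$, and consider three events.

1. There is a $B$-close reference $g\in\mathcal G_v$. This fails with probability at most $3\beta$. We choose $g$ as a function of $z$ alone.
2. The weight of the sub-item at $v$ under $g$ is at least $e^{-\sigma}w_v$. By Lemma 4 and (7), this fails with probability at most $6n^2\beta^3\le\beta$.
3. We have $\cosh(s_v/\sigma)\le4\Lambda$. By (3), this fails with probability at most $3\beta^2\le\beta$.

The third event implies $|s_v|\le\sigma\log(8\Lambda)$. By (4) and (8), and since $16e^2<120$,

$$U_v\le e^G(8\Lambda)^\sigma\le N,\qquad w_v\ge\frac{e^{-G-4\Lambda}}{\sigma(8\Lambda)^\sigma}\ge\frac{e^\sigma}N.$$

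So the tests at $v$ are passed when all three events hold. A union bound over the blocks gives

$$\mathbb E|\mu^S-\nu^S|\le10n\beta|S|.\tag{13}$$

Together with Lemma 1(ii) and $12n\beta=\eta/4$, this shows that for every $\chi:\Sigma^n\to[-1,1]$,

$$\mathbb E\Big|\sum_I\chi(z(I))\,\nu^S(I)-\sum_z\chi(z)S(z)\Big|\le\frac\eta4|S|.\tag{14}$$

The same bounds hold for $T$.

**Distance between the lists.** Put

$$W=|S|+|T|,\qquad L=|S-T|,\qquad\tilde W=|\nu^S|+|\nu^T|,\qquad\tilde L=|\nu^S-\nu^T|.$$

By (5) and Lemmas 2 and 3,

$$\mathbb E|\mu^S-\mu^T|\le L+\sum_z\min(S(z),T(z))\int|\pi_{p^S(z)}-\pi_{p^T(z)}|\le L+\epsilon L\log\frac e{\bar J}.$$

Combine this with (13). Also apply (14) with $\chi=1$ and with $\chi=\operatorname{sign}(S-T)$. We obtain

$$\mathbb E\tilde L\le L+\epsilon L\log\frac e{\bar J}+\frac{\eta W}4,\qquad\mathbb E|\tilde W-W|\le\frac{\eta W}4,\qquad\mathbb E(L-\tilde L)_+\le\frac{\eta W}4.\tag{15}$$

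**Collision probability.** Let $f(a,b)=2b/(a+b)$, with $f(0,0)=0$. Then $\bar J=f(W,L)$. Given the lists, the two hashes differ with probability $f(\tilde W,\tilde L)$. Moreover,

$$|f(\tilde W,\tilde L)-f(W,\tilde L)|\le2|\tilde W-W|/W,$$

and the right side has mean at most $\eta/2$.

The function $f(W,\cdot)$ is increasing, concave and $(2/W)$-Lipschitz. Its slope at $L$ is at most $2/(W+L)$. Hence (15) gives

$$\bar J-\frac\eta2\le\mathbb Ef(W,\tilde L)\le\bar J+\epsilon\bar J\log\frac e{\bar J}+\frac\eta2,$$

and (2) follows.

**Law of the string.** Given the list, the law of the output item is at $\ell_1$ distance $\big||\nu^S|-|S|\big|/|S|$ from $\nu^S/|S|$. This includes the case of output $\bot$. The expected weight of a string $z$ under $\mu^S$ is $S(z)$. By (13) and (14), the law of the output string is therefore within $\eta/2$ of $S/|S|$ in $\ell_1$. □

### 6.7 Proof of Theorem 1

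**Weighted automata.** For a block $v=(a,b]$, let $g_i(x)$ be the $i$-th entry of the vector

$$A_{a+1}(x_1)\cdots A_b(x_{b-a})\,\bar A_{b+1}\cdots\bar A_n\,\omega,\qquad\text{where }\bar A_t=\sum_{s\in\Sigma}A_t(s).$$

Then $S(yx)=\sum_ic_ig_i(x)$, where $c_i$ is the $i$-th entry of $\alpha^\top A_1(y_1)\cdots A_a(y_a)$. Thus (6) holds, and all bin totals can be computed by matrix products.

We take $\sigma=\max(\sigma_0,\sigma_1)$. Here $\sigma_0=64\sqrt{d+1}/\epsilon$, and $\sigma_1$ is chosen below to satisfy the second condition in (7). That condition is preserved when $\sigma$ increases. Note that

$$\log N=O(\Lambda+\sigma\log(\sigma\Lambda)).$$

If $\epsilon\ge(\log\Lambda)/\sqrt\Lambda$, then $\sigma_0\log(\sigma_0\Lambda)=O(\Lambda)$. Otherwise $\sqrt\Lambda=O(\epsilon^{-1}\log(1/\epsilon))$, and $\sigma_0\log(\sigma_0\Lambda)=O(\epsilon^{-2}\log^2(1/\epsilon))$. This accounts for the factor depending on $\epsilon$.

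*(a)* Apply Lemma 5 with $k=\lceil\Lambda^{c/2}\rceil$. Since $\log r=O(\Lambda^{1-c})$, we get

$$\log R=O(\Lambda),\qquad A=O(\Lambda^{1-c/2}),\qquad B\le C_1\Lambda^{1-c/4}$$

for a constant $C_1$. Put $t=\frac c4\log\Lambda$ and $\sigma_1=C_2\Lambda/t$, where $C_2=\max(C_1,6/\gamma)$. Then $\sigma_1/B\ge e^t/t\ge e^{t/2}$, so $\gamma\sigma_1\log(\sigma_1/B)\ge3\Lambda$. Also $\sigma_1\log(\sigma_1\Lambda)=O_c(\Lambda)$, which gives the stated time.

*(b)* Apply Lemma 5 with $k=1$. Both $B$ and $\log R$ are $O(\Lambda+\log r)$. For a large constant $C_3$, the choice $\sigma_1=C_3(\Lambda+\log r)$ satisfies the condition. Then $\sigma_1\log(\sigma_1\Lambda)=O(\log(nr/\eta)\log\log(nr/\eta))$.

*(c)* At most one $c_i$ is nonzero, so the nonzero $g_i$ form a $B$-cover of size $r$ for every $B>0$. Take $\sigma=\sigma_0$ and $B$ small enough for (7).

In each case $\sigma$ depends only on public parameters, and Theorem 2 applies.

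**NFAs.** Let $g_i(x)$ be the number of strings $x'$ such that $xx'$ is accepted from state $i$ at position $a$. Let $c_i$ be $1$ if state $i$ can be reached by reading $y$, and $0$ otherwise. Then $S(yx)$ is the size of a union of $r$ sets with sizes $c_ig_i(x)$, so (6) holds.

It remains to supply the bin totals. Each bin total of $S$ or of a $g_i$ counts the strings of a given length accepted by an NFA of polynomial size. Arenas et al. [1] give a fully polynomial randomized approximation scheme for this count. With median amplification, it returns an estimate within a factor $e^{\pm\lambda}$, with failure probability $\kappa$, in time polynomial in the size of the NFA, the length, $1/\lambda$ and $\log(1/\kappa)$.

There are $O(nrq^n)$ possible queries. At polynomial cost per query, we can therefore make all answers accurate simultaneously, except with probability $\eta/10$. We generate answers on demand, independently of the other randomness, and store them. This is equivalent to drawing them all in advance.

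From the estimates $\tilde S$, define

$$S'(z)=\tilde S(\varnothing)\prod_{t=1}^n\frac{\tilde S(z_{\le t})}{\sum_{s\in\Sigma}\tilde S(z_{<t}s)},$$

replacing a fraction by $1/q$ if its denominator is zero. Define $g_i'$ in the same way. The bin totals of these vectors can be computed exactly from $O(nq)$ estimates.

When all estimates are accurate, $S'$ and $g'_i$ are entrywise within a factor $e^{\pm\lambda'}$ of $S$ and $g_i$, where $\lambda'=(2n+1)\lambda$. Choose $\lambda'=\eta^2/C_4$ for a large constant $C_4$. Then $S'$ has block width $2r$, with vectors $g_i'$ and coefficients $e^{-2\lambda'}c_i$. Passing from $S,T$ to $S',T'$ changes $J$ and the normalized vectors by $O(\lambda')$. It changes $\bar J\log(e/\bar J)$ by $O(\lambda'\log(1/\lambda'))$.

Now run the algorithm on $S'$, with the parameters of (a) or (b) for width $2r$ and error $\eta/2$. The total error is at most $\eta$. The cost bound in Theorem 2 does not use the cover property, so it holds even when some estimates are inaccurate. Weighted automata may use the same parameters, so the two kinds of input can be compared with each other. □
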